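# The conservative lock-in range for PLL with lead-lag filter and odd unimodal phase detector characteristic under any number of frequency jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second-order PLL with lead-lag filter is studied for odd phase detector characteristics with one smooth rising and one smooth falling branch per period. The conservative lock-in frequency, for which the loop may start at any equilibrium including a saddle, is determined for every number of jumps of the reference frequency. It takes at most two values. The first corresponds to one jump. The second corresponds to two or more jumps and is also the exact threshold for arbitrary measurable frequency variation. For a continuous piecewise-linear characteristic, the second value is obtained in closed form and the first from a single monotone equation. The leading large-gain terms of both values are found for the whole class.

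## I. INTRODUCTION

A phase-locked loop (PLL) synchronizes an oscillator with a reference signal and is a basic component of communication, navigation and computing equipment [2]. Its phase-plane analysis goes back to F. Tricomi [3]. F. Gardner asked for an exact description of the frequency errors for which lock is regained without cycle slipping [2]. A rigorous definition of this lock-in range was given in [4], and the range was computed for classical loops in [5]–[8]. For the pull-in range of the piecewise-linear lead-lag loop, see [9].

The closest result is Theorem 2 of Blagov, Kuznetsov, Lobachev, Yuldashev and Yuldashev [1]. For the triangular characteristic and one frequency jump, it describes the conservative lock-in frequency by two transcendental equations, obtained by following the jump from $-\omega$ to $\omega$. The program appended to [1] also admits a general slope. It is not proved there that this jump is the worst one, that the system has exactly one solution, or that the solution lies in the pull-in range. For the ordinary lock-in range, the last point is treated in [5] as a separate check.

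This article settles these three points and extends the theorem of [1] in two directions. The characteristic may be any function satisfying assumption (A) below, for instance the sine. The reference frequency may jump any number of times, or vary arbitrarily within its bounds, without waiting for transients to decay. For piecewise-linear characteristics the threshold in this harder problem is an elementary function of the parameters.

Bounding a disturbed planar system by arcs of worst-case relay trajectories is an idea known from Bulgakov's problem for linear oscillators (see [10]). Here it is applied to saddle separatrices.

## II. MATHEMATICAL MODEL AND HOLD-IN RANGE

The phase detector (PD) characteristic $v$ is subject to the following assumption.

**(A)** The function $v$ is odd, $2\pi$-periodic and Lipschitz. There is $\vartheta\in(0,\pi)$ with $v(\vartheta)=1$ such that $v$ is $C^1$ with $v'>0$ on $(-\vartheta,\vartheta)$, and $C^1$ with $v'<0$ on $(\vartheta,2\pi-\vartheta)$.

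Examples are $\sin\theta$ and the piecewise-linear characteristic

$$v(\theta)=\begin{cases}k\theta,&|\theta|\le 1/k,\\[2pt] \dfrac{\pi-\theta}{\pi-1/k},&1/k\le\theta\le 2\pi-1/k,\end{cases}\qquad k>\frac1\pi. \tag{1}$$

The triangular case is $k=2/\pi$.

Let $K>0$ be the oscillator gain, and let $\tau_1>0$, $\tau_2\ge0$ be the filter constants. As in [1], the filter state $x$ and the phase error $\theta$ obey

$$\dot x=\frac{-x+\tau_1v(\theta)}{\tau_1+\tau_2},\qquad \dot\theta=\omega_e^{\rm free}-K\,\frac{x+\tau_2v(\theta)}{\tau_1+\tau_2}, \tag{2}$$

where $\omega_e^{\rm free}$ is the frequency error. Take $Kt$ as the new time and put

$$u=\frac{x}{\tau_1},\quad \gamma=\frac{\omega_e^{\rm free}}K,\quad a=\frac{\tau_2}{\tau_1+\tau_2},\quad b=1-a,\quad \varepsilon=\frac1{K(\tau_1+\tau_2)}.$$

Then

$$\dot u=\varepsilon(v-u),\qquad \dot\theta=y:=\gamma-bu-av. \tag{3}$$

This system is invariant under $(\theta,u,\gamma)\mapsto(-\theta,-u,-\gamma)$.

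For $|\gamma|<1$, let $s(\gamma)\in(-\vartheta,\vartheta)$ and $r(\gamma)\in(\vartheta,2\pi-\vartheta)$ solve $v=\gamma$, and put $l(\gamma)=r(\gamma)-2\pi=-r(-\gamma)$. The function $s$ increases, while $r$ and $l$ decrease.

Modulo $2\pi$, the equilibria $(\theta,u)$ are $(s(\gamma),\gamma)$ and $(r(\gamma),\gamma)$. Their characteristic polynomial is $\lambda^2+(\varepsilon+av')\lambda+\varepsilon v'$, so the first is asymptotically stable and the second is a saddle. There are no equilibria for $|\gamma|>1$. Hence the hold-in range is $[0,K)$.

For constant $\gamma$, an arc of a trajectory with $y>0$ satisfies

$$\frac{dy}{d\theta}=-\varepsilon-av'+\frac{\varepsilon(\gamma-v)}{y}. \tag{4}$$

We also use two identities that follow from (3), where $c$ is any constant:

$$\frac{d}{dt}\big[e^{\varepsilon t}(v-u)\big]=e^{\varepsilon t}v'y, \tag{5}$$

$$\frac{d}{dt}\big[e^{\varepsilon t}(u+c)\big]=\varepsilon e^{\varepsilon t}(v+c). \tag{6}$$

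## III. GLOBAL STABILITY ANALYSIS

**Definition 1** [4]. The *pull-in range* $[0,\omega_p)\subset[0,K)$ is the largest interval of constant values of $|\omega_e^{\rm free}|$ for which every trajectory of (2) tends to an equilibrium.

### A. Lyapunov function

For constant $\gamma$, the standard energy function

$$V=\frac{b}{2\varepsilon}(u-\gamma)^2+\int_0^\theta(v-\gamma)\,d\sigma\quad\text{satisfies}\quad \dot V=-b(u-\gamma)^2-a(v-\gamma)^2. \tag{7}$$

It strictly decreases along nonconstant trajectories. Since $u$ is bounded for $t\ge0$, LaSalle's principle shows that every trajectory with bounded $\theta$ tends to an equilibrium.

For $\gamma=0$, the function $V$ is periodic in $\theta$, and the same principle on the cylinder gives convergence of all trajectories. For $\gamma>0$, the decrease of $V$ bounds $\theta$ from below. So only trajectories with $\sup\theta=+\infty$ can fail to converge.

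### B. Analysis of saddle separatrices

Follow backward, for as long as $y>0$, the separatrix that enters the saddle $(r(\gamma),\gamma)$ from the left. It is a graph

$$u=Q_\gamma(\theta),\qquad y=S_\gamma(\theta),\qquad \theta_\gamma<\theta\le r(\gamma),$$

with $\theta_\gamma\ge-\infty$. By (4), $S_\gamma$ cannot blow up, and it tends to zero at $\theta_\gamma$ if $\theta_\gamma$ is finite. Put $S_\gamma=0$ for $\theta\le\theta_\gamma$.

We have $\theta_\gamma<s(\gamma)$. Indeed, if $\theta_\gamma>s(\gamma)$, then (4) gives $S_\gamma'\to-\infty$ at $\theta_\gamma$, contradicting positivity. If $\theta_\gamma=s(\gamma)$, the separatrix would emanate from an asymptotically stable equilibrium.

On the graph,

$$S_\gamma-(\gamma-v)=b(v-Q_\gamma). \tag{8}$$

**Lemma 1.** *Let $|\gamma|<1$.*

(i) *If $-1<\gamma'<\gamma$, then $S_{\gamma'}>S_\gamma$ on $(\theta_\gamma,r(\gamma)]$.*

(ii) *If a trajectory has $y>S_\gamma(\theta_0)$ at some $\theta_0\in[l(\gamma),r(\gamma))$, then it traverses $[\theta_0,s(\gamma)+2\pi)$ with $y>0$.*

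(iii) *The function $S_\gamma(\theta)$ is jointly continuous for $l(\gamma)\le\theta<r(\gamma)$.*

(iv) *If $Q_\gamma\le v$ at some $\theta_1\in(-\vartheta,\vartheta)$, then $Q_\gamma<v$ and $Q_\gamma'>0$ on $(\theta_1,r(\gamma))$.*

*Proof.* (i) The difference $S_{\gamma'}-S_\gamma$ is positive at $r(\gamma)$. At its rightmost zero in $(\theta_\gamma,r(\gamma))$, its derivative would be $\varepsilon(\gamma'-\gamma)/S_\gamma<0$, which is impossible.

(ii) By (4), $y$ cannot fall to zero at a point where $v<\gamma$. On $[s(\gamma),r(\gamma))$ it stays above $S_\gamma>0$ by uniqueness. It cannot vanish at $r(\gamma)$, since the trajectory would then be the separatrix.

(iii) Lower semicontinuity follows from the continuous dependence of the stable manifold on $\gamma$. By (ii) and uniqueness, $y_0>S_\gamma(\theta_0)$ holds exactly when the solution of (4) through $(\theta_0,y_0)$ is positive on $[\theta_0,r(\gamma)]$. This condition is open, which gives upper semicontinuity.

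(iv) On $(\theta_1,\vartheta]$, use (5). On $[\vartheta,r(\gamma))$ we have $v>\gamma$ and $bQ_\gamma<\gamma-av\le b\gamma$. Finally, $Q_\gamma'=\varepsilon(v-Q_\gamma)/S_\gamma$. ∎

Now let $0\le g<1$ and $\gamma=-g$. Consider the separatrix that leaves the saddle $(l(-g),-g)$ to the right. Its initial slope is $du/d\theta=\varepsilon v'/(\lambda+\varepsilon)$, where $\lambda>0$ is the unstable eigenvalue. So it enters the region $v<u<-g$.

In this region $\dot u<0$ and $y\ge-g-u>0$. Hence the separatrix meets the curve $u=v$ in finite time. By (5), it does so on the rising branch, and transversally. Denote the meeting point by $(\theta_A,-A)$, so that

$$g<A=A(g)<1,\qquad \theta_A=s(-A).$$

The function $A(g)$ is continuous. The arc just described is the graph of a decreasing $C^1$ function $u=\Gamma_g(\theta)$ on $[l(-g),\theta_A]$.

Define two continuous functions on $[0,1)$:

$$h(g)=S_g(l(-g))-2g,\qquad H(g)=S_g(\theta_A)-g-A(g). \tag{9}$$

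## IV. CONSERVATIVE LOCK-IN RANGE

A *signal* consists of an initial frequency error and a measurable function $\omega_e^{\rm free}(t)$, $t\ge0$. Its *amplitude* is the supremum of the absolute values of both. The loop starts at any equilibrium, stable or not, corresponding to the initial error. *Cycle slipping* means $\sup_{t>0}|\theta(t)-\theta(0)|\ge2\pi$.

**Definition 2.** The *conservative lock-in frequency for $n$ jumps*, $\omega_n^c$, is the supremum of those $\omega<\omega_p$ for which no piecewise-constant signal with amplitude at most $\omega$ and at most $n$ jumps causes cycle slipping. A jump at $t=0$ is counted. Admitting all signals defines $\omega_\infty^c$.

Thus $\omega_1^c\ge\omega_2^c\ge\dots\ge\omega_\infty^c$, and $\omega_1^c$ is the frequency $\omega_l^c$ of [1].

**Theorem 1.** *Let $v$ satisfy (A), and let $K>0$, $\tau_1>0$, $\tau_2\ge0$. Then*

$$\omega_2^c=\omega_3^c=\dots=\omega_\infty^c,$$

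*and exactly one of the following cases occurs.*

(a) *Both $h$ and $H$ are positive on $[0,1)$, and $\omega_\infty^c=\omega_1^c=\omega_p=K$.*

(b) *The functions $h$ and $H$ have unique zeros $g_1$ and $g_\infty$. Each function is positive before its zero and negative after it, and*

$$0<\omega_\infty^c=Kg_\infty<\omega_1^c=Kg_1\le\omega_p.$$

*In case (b), for every $\omega\in(\omega_\infty^c,K)$ and every $T>0$, some signal of amplitude at most $\omega$, with two jumps more than $T$ apart, causes cycle slipping from a saddle.*

*Proof.* See Appendix A. ∎

For characteristic (1), both zeros can be computed. Put

$$\mu=\pi k-1,\quad \nu=\sqrt{kK(\tau_1+\tau_2)},\quad \xi=\frac{kK\tau_2+1}{2\nu},\quad \eta=\frac{kK\tau_2-\mu}{2\nu},$$

$$\rho=\sqrt{|\xi^2-1|},\quad \kappa=\sqrt{\eta^2+\mu},\quad z_\pm=\kappa\pm\eta,\quad P(z)=z^2-2\xi z+1.$$

With $\operatorname{arccot}$ taking values in $(0,\pi)$, let

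$$J(q)=\int_q^\infty\frac{d\sigma}{\sigma^2+1-\xi^2}=\begin{cases}\frac1\rho\operatorname{arccot}\frac q\rho,&\xi<1,\\[2pt] \frac1q,&\xi=1,\\[2pt] \frac1{2\rho}\ln\frac{q+\rho}{q-\rho},&\xi>1,\end{cases}$$

$$G(z)=\sqrt{\frac{P(-z_-)}{P(z)}}\;e^{\xi[J(z-\xi)+J(z_-+\xi)]},\qquad M(z)=\Big(\frac{z-z_+}{\nu-z_+}\Big)^{\frac{z_+}{2\kappa}}\Big(\frac{z+z_-}{\nu+z_-}\Big)^{\frac{z_-}{2\kappa}}.$$

**Theorem 2.** *For model (2) with characteristic (1), the equalities $\omega_1^c=\omega_\infty^c=K$ hold if and only if*

$$\sqrt{kK(\tau_1+\tau_2)}+\sqrt{kK\tau_1}\le1. \tag{10}$$

*If (10) fails, then*

$$\omega_\infty^c=\frac{K\Delta}{2+\Delta},\qquad \Delta=G(\nu)\Big(1-\frac1{G(z_+)}\Big), \tag{11}$$

*and*

$$\omega_1^c=K\,\frac{G(z_0)-1}{G(z_0)+1},\qquad\text{where}\quad M(z_0)+\frac1{G(z_0)}=1. \tag{12}$$

*The function $M+1/G$ is strictly increasing on $[z_+,\nu]$, and (12) has exactly one root $z_0$ there.*

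*Proof.* See Appendix B. ∎

**Remark.** Theorem 2 of [1] needs an exception for the range (10). Suppose (10) holds with $k=2/\pi$ and $\xi>1$, and substitute the true value $\omega_l^c=K$ into the system of [1]. Its second equation forces $y_{\rm AB}=\pi(\xi+\rho)$. Its first equation then reads $M(\xi+\rho)=1$, which is false because $\xi+\rho>\nu$.

**Theorem 3.** *Let $v$ satisfy (A). In the limits below, $v$, $\tau_1$ and $\tau_2$ are fixed and $K\to\infty$.*

(i) *If $\tau_2>0$, then for every $K>0$*

$$\frac{K\tau_2-\pi\tau_1/\tau_2}{2\tau_1+\tau_2}\le\omega_\infty^c\le\omega_1^c\le\frac{K\tau_2+2\sqrt{\pi K\tau_1}}{2\tau_1+\tau_2}. \tag{13}$$

*In particular, both frequencies are asymptotic to $K\tau_2/(2\tau_1+\tau_2)$, whatever the shape of $v$.*

(ii) *If $\tau_2=0$, put $U(\theta)=\int_\theta^\pi v\,d\sigma$ and $I=\int_{-\pi}^{\pi}\sqrt{2U}\,d\theta$. Then*

$$\omega_1^c\sim\sqrt{I/2}\;K^{1/4}\tau_1^{-3/4},\qquad \omega_\infty^c\to\frac{I}{\tau_1\sqrt{8U(0)}}. \tag{14}$$

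*Proof.* See Appendix C. ∎

## V. NUMERICAL EXAMPLES

Take the parameters of Fig. 3 in [1]: $k=2/\pi$, $\tau_1=0.0633$, $\tau_2=0.0225$, $K=250$. Evaluating the formulae of Theorem 2 gives $G(\nu)\approx0.903$, $G(z_+)\approx3.925$ and $z_0\approx2.263$. Hence

$$\omega_1^c\approx73.7,\qquad \omega_\infty^c\approx62.9.$$

The first value agrees with [1] to the digits shown. The amplitude $65$, illustrated there as safe for one jump, is not safe for two.

For $v=\sin\theta$ and a lag filter, $I=8$ and $U(0)=2$. So $\omega_1^c\sim2K^{1/4}\tau_1^{-3/4}$, whereas $\omega_\infty^c\to2/\tau_1$. The ratio of the two frequencies is therefore unbounded.

## VI. CONCLUSIONS

For the lead-lag PLL with a characteristic satisfying (A), two jumps give the same conservative lock-in frequency as arbitrary bounded frequency variation. Neither this value nor the one-jump value requires a separate pull-in computation. For characteristic (1) they are given by (10)–(12).

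The extremal signals start at a saddle. If only stable initial equilibria are admitted, the values found here remain guaranteed lower bounds, and we do not claim that they are exact.

## APPENDIX A: PROOF OF THEOREM 1

Write $\gamma_n=\omega_n^c/K$.

### A. The values $h(0)$ and $H(0)$

Let $\gamma=0$ and $U(\theta)=\int_\theta^\pi v\,d\sigma\ge0$. The function $bu^2/(2\varepsilon)-U(\theta)$ differs from $V$ by a constant and vanishes at the saddles $(\pm\pi,0)$. By (7), it is positive along the incoming separatrix and negative along the outgoing one.

We have $Q_0(0)<0$, and this function increases in backward time. So $Q_0$ is negative and bounded away from zero for $\theta\le0$. Since $S_0\ge-bQ_0$ on $[-\pi,0]$, the separatrix reaches $-\pi$, and $h(0)>0$.

At $\theta_A$ we have $Q_0^2>2\varepsilon U/b>A^2$. By (8), $H(0)>0$.

### B. One jump

**Lemma 2.** *Let $0<g<1$ and $h(g)\ge0$. Then $h>0$ on $[0,g)$, and $\omega_p\ge Kg$ and $\gamma_1\ge g$.*

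*Proof.* By (8), $Q_g(l(-g))\le-g$. Apply (6) with $c=g$ along the separatrix.

On $[l(g),l(-g)]$ we have $|v|\le g$. Going backward, we get $Q_g\le-g\le v$ and $S_g\ge2bg$ there. In particular, $\theta_g<l(g)$.

On $[l(-g),s(-g)]$ we have $v\le-g$. Going forward, we get

$$Q_g(s(-g))\le-g. \tag{15}$$

Lemma 1(iv) and (8) now give

$$S_g\ge g-v\quad\text{on }[l(g),l(-g)]\cup[s(-g),\vartheta]. \tag{16}$$

Let $|\gamma|,|\gamma_0|<g$ and $\theta_0\in\{l(\gamma_0),s(\gamma_0)\}$. By Lemma 1(i), $S_\gamma>0$ on $[l(\gamma),r(\gamma))$, and

$$S_\gamma(\theta_0)>g-\gamma_0>\gamma-\gamma_0. \tag{17}$$

Taking $\gamma_0=-\gamma$ shows that $h>0$ on $[0,g)$.

*Absence of slipping.* Consider the compact set

$$D_\gamma=\{l(\gamma)\le\theta\le r(\gamma),\ -S_{-\gamma}(-\theta)\le y\le S_\gamma(\theta)\}.$$

Its boundary consists of two saddles, two incoming separatrices, and two vertical segments on which the flow points inward. So it is positively invariant.

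By symmetry and periodicity, it suffices to consider a jump from $\gamma_0$ to $\gamma>\gamma_0$, with $\theta(0)=\theta_0$ as above. Just after the jump, $y=\gamma-\gamma_0>0$. By (17), the state lies in $D_\gamma$. Since $\theta_0$ is interior to the interval $[l(\gamma),r(\gamma)]$ of length $2\pi$, there is no cycle slipping.

*Pull-in.* By symmetry and Section III-A, we need only exclude a trajectory with $\sup\theta=+\infty$ for $0<\gamma<g$. Such a trajectory never enters a $2\pi$-translate of $D_\gamma$.

For each large integer $m$, it first reaches the line $\theta=l(\gamma)+2\pi m$ with $y\ge0$, and therefore with $y>S_\gamma(l(\gamma))$. By Lemma 1(ii), it eventually has $y>0$ at all times and runs above the translates of $S_\gamma$. Since $h(\gamma)>0$, it crosses every subsequent line $\theta=l(-\gamma)+2\pi m$ with $y>2\gamma$, that is, with $u<-\gamma$.

Between consecutive crossings, $v+\gamma$ is first negative and then positive. By (6), $e^{\varepsilon t}(u+\gamma)$ first decreases and then increases. It is negative at both ends, so it is negative throughout. Thus $u<-\gamma$ for all large $t$.

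The function

$$W=\frac{bu^2-2\gamma u}{2\varepsilon}+\int_0^\theta v\,d\sigma$$

is bounded along the trajectory, because $v$ has zero mean. However, $\dot W=\gamma u-bu^2-av^2\le-\gamma^2$ for large $t$, a contradiction. ∎

If $h(g)<0$, start at the saddle $(l(-g),-g)$ and jump from $-g$ to $g$. Then $y=2g>S_g(l(-g))$, so a cycle is slipped by Lemma 1(ii). Hence $\gamma_1\le g$.

Together with $h(0)>0$ and Lemma 2, this leaves two possibilities. Either $h>0$ on $[0,1)$ and $\gamma_1=1$, or $h$ has a unique zero, changes sign there, and this zero is $\gamma_1$.

### C. Arbitrary signals

**Lemma 3.** *If $0<g<1$ and $H(g)\ge0$, then $\gamma_\infty\ge g$.*

*Proof.* By (8), $Q_g(\theta_A)\le-A$. By Lemma 1(iv), $Q_g$ increases and $Q_g<v$ on $(\theta_A,r(g))$. Define

$$\phi=\Gamma_g\ \text{ on }[l(-g),\theta_A],\qquad \phi=\max(-A,Q_g)\ \text{ on }[\theta_A,r(g)].$$

Let $\theta_*\in(\theta_A,r(g))$ solve $Q_g(\theta_*)=-g$. Then $v\ge-g$ on $[\theta_*,r(-g)]$. To the left of $l(-g)$, continue $\phi$ by the $2\pi$-periodic function that equals $\phi$ on $[l(-g),\theta_*]$ and equals $-g$ on $[\theta_*,r(-g)]$.

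The resulting function is Lipschitz on $(-\infty,r(g)]$. Its graph consists of:

- decreasing arcs of trajectories for $\gamma=-g$;
- increasing arcs of trajectories for $\gamma=g$;
- horizontal segments on which $v\ge\phi$.

The junction points are isolated, and $v\ge\phi$ at each of them.

Take a signal with $|\gamma_0|,|\gamma(t)|\le g-\delta$, where $\delta>0$, and put $w=u-\phi(\theta)$. On an arc belonging to $\pm g$, we have $\phi'=\pm|\phi'|$ and $\phi'\cdot(\pm g-b\phi-av)=\varepsilon(v-\phi)$. Therefore

$$\dot w=-\varepsilon w+|\phi'|\,\big(g\mp\gamma(t)\pm bw\big). \tag{18}$$

On a horizontal segment, $\dot w=-\varepsilon w+\varepsilon(v-\phi)$. The latter formula also holds for almost every $t$ at which $\theta(t)$ is a junction point, since the Lipschitz function $\phi(\theta(t))$ has zero derivative almost everywhere on each level set.

Consequently, $\dot w\ge-\varepsilon w$ almost everywhere on the set where $0\le w\le\delta$. So if $w(0)>0$, then $w$ remains positive as long as $\theta\le r(g)$.

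We may assume that $\theta(0)$ is $l(\gamma_0)$ or $s(\gamma_0)$. In the first case $\phi(\theta(0))=-g<\gamma_0$. In the second, $\phi(\theta(0))<v(\theta(0))=\gamma_0$. Thus $w(0)>0$.

Suppose $\theta$ reaches $r(g)$ for the first time at $t_1$. Then $u(t_1)>g$ and $v(\theta(t_1))=g$. Hence $\dot\theta\le g-\delta-bu-av<0$ almost everywhere near $t_1$, which is impossible. It follows that

$$\sup_t\big(\theta(t)-\theta(0)\big)\le r(g)-l(\gamma_0)<2\pi.$$

Symmetry gives the corresponding bound for $\theta(0)-\theta(t)$.

So no signal of amplitude less than $Kg$ causes slipping. In particular, $h\ge0$ on $[0,g)$, and Lemma 2 gives $\omega_p\ge Kg$. ∎

### D. Two jumps

**Lemma 4.** *Let $H(g)\le0$ and $g<g'<1$. Then some signal of amplitude at most $Kg'$ with two jumps causes cycle slipping from a saddle, and the jumps can be taken arbitrarily far apart. In particular, $\gamma_2\le g$.*

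*Proof.* By Lemma 1(i),

$$g'+A>g+A\ge S_g(\theta_A)\ge S_{g'}(\theta_A).$$

Hence $g'-bu-av(\theta)>S_{g'}(\theta)$ in a neighbourhood $N$ of $(\theta_A,-A)$.

Start at the saddle $(l(-g-\delta),-g-\delta)$, where $0<\delta<g'-g$, and jump to $\gamma=-g$. As $\delta\to0$, the initial point tends to the saddle $(l(-g),-g)$ within the quadrant $\theta>l(-g)$, $y>0$.

In the $(\theta,y)$-plane the local stable manifold has negative slope. So this quadrant lies on the same side of it as the outgoing branch $\Gamma_g$. By the Hartman–Grobman theorem and continuous dependence, for small $\delta$ the trajectory visits $N$, at a time that tends to infinity as $\delta\to0$.

At that time, jump to $g'$. Lemma 1(ii) gives $\sup\theta\ge s(g')+2\pi>\theta(0)+2\pi$. ∎

### E. Completion of the proof

Since $\gamma_\infty\le\gamma_2$, Lemmas 3 and 4 show that any zero of $H$ equals both $\gamma_\infty$ and $\gamma_2$. So $H$ has at most one zero. It is positive before that zero because $H(0)>0$, and negative after it by Lemma 3.

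If $H$ has no zero, then $\gamma_\infty=1$. Hence $\gamma_1=1$, and case (a) holds.

If $h$ has no zero, fix $g$ and choose $g'\in(A(g),1)$. Lemma 1(i) and (16) give $S_g(\theta_A)>g'+A(g)$, so $H(g)>0$. Thus $h$ has a zero if and only if $H$ does.

Finally, let $h(g)=0$. At $l(-g)$ we have $Q_g=\Gamma_g=-g$ and $Q_g'=0>\Gamma_g'$. So $w=Q_g-\Gamma_g$ is positive just to the right of this point. Along the incoming separatrix, the computation leading to (18) gives

$$\dot w=-\varepsilon w+|\Gamma_g'|(2g-bw).$$

Therefore $w$ stays positive up to and including $\theta_A$. By (8), $H(g)=-bw(\theta_A)<0$, and so $g_\infty<g_1$. The last assertion of the theorem is Lemma 4. ∎

## APPENDIX B: PROOF OF THEOREM 2

We integrate on the linear segments, as in [1], [8]. The use of a ratio variable is attributed in [8] to Huque and Stensby.

Put $p=\gamma-v$, $Y=\nu y$ and $z=Y/p$. In (19) and (20), a prime denotes differentiation with respect to $\sqrt{\varepsilon k}\,t$. On the rising segment,

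$$p'=-Y,\qquad Y'=p-2\xi Y,\qquad z'=P(z). \tag{19}$$

On a falling segment,

$$\mu p'=Y,\qquad \mu Y'=\mu p+2\eta Y,\qquad \mu z'=-(z-z_+)(z+z_-). \tag{20}$$

The curve $u=v$ becomes the line $Y=\nu p$. Direct calculation gives

$$P(z)=(z-z_+)(z+z_-)+(1+\mu)(1-z/\nu),\qquad P(\nu)=kK\tau_1>0. \tag{21}$$

Hence $z_+<\nu$, the polynomial $P$ is positive on $[z_+,\nu]$, and $P(-z_-)>P(z_+)$.

The polynomial $P$ has real roots exactly when $\xi\ge1$. The closed interval between them then contains $1$ and does not contain $\nu$. So $P$ has a root above $\nu$ exactly when $\xi\ge1$ and $\nu<1$. Since $2\xi\nu=\nu^2+1-kK\tau_1$, this is condition (10).

### A. Integration on the rising segment

For $\gamma=g$, the incoming separatrix is the line $Y=-z_-p$ on $[1/k,r(g)]$. At $\theta=1/k$ it has $p=-(1-g)$.

Continue it backward by the linear system (19). This continuation coincides with the separatrix while $Y>0$ and $p\le1+g$. The ratio $z$ falls from $-z_-$ to $-\infty$ in time $J(z_-+\xi)$. Then $p$ becomes positive, and $z$ falls from $+\infty$.

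If (10) holds, $z$ stays above the largest root of $P$, and hence above $\nu$. Thus $S_g>g-v$ on the whole rising segment. So $H>0$, and case (a) of Theorem 1 holds.

Suppose now that (10) fails. Then $P>0$ on $[z_+,\infty)$, and each value $z\ge z_+$ is reached after a further time $J(z-\xi)$. By (19), the quantity

$$E=Y^2-2\xi pY+p^2=p^2P(z)$$

satisfies $E'=-2\xi E$. Therefore

$$p=(1-g)G(z),\qquad \frac{d\ln G}{dz}=-\frac{z}{P(z)}<0. \tag{22}$$

Also $G(z_+)>1$, since $P(-z_-)>P(z_+)$ and $J>0$.

For $\gamma=-g$, the outgoing separatrix is the line $z=z_+$ until $\theta=-1/k$, where $p=1-g$. On the rising segment $p/G(z)$ is constant, and the arc $\Gamma_g$ ends at $z=\nu$, $p=A-g$. Thus

$$A-g=(1-g)\,G(\nu)/G(z_+).$$

The equation $H(g)=0$ says that the incoming separatrix has $z=\nu$ at $p=g+A<1+g$. By (22), this means $g+A=(1-g)G(\nu)$, that is, $2g=(1-g)\Delta$. Since $\Delta>0$, case (b) holds and (11) follows.

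### B. Integration on the falling segment

Both $M$ and $1/G$ strictly increase on $[z_+,\nu]$. Their sum equals $1/G(z_+)<1$ at $z_+$ and $1+1/G(\nu)>1$ at $\nu$. So $z_0$ exists, is unique, and satisfies $G(z_0)>1$.

Put $g=(G(z_0)-1)/(G(z_0)+1)\in(0,1)$. Then $(1-g)G(z_0)=1+g$. By (22), the incoming separatrix has $z=z_0$ at $\theta=-1/k$.

Continue it backward by (20). The product $pM(z)$ is constant, and $z$ increases. It reaches $\nu$ when

$$p=(1+g)M(z_0)=(1+g)\Big(1-\frac{1-g}{1+g}\Big)=2g.$$

At this point $\theta=l(-g)$ and $y=p=2g$. Hence $h(g)=0$, and Theorem 1 gives (12). ∎

## APPENDIX C: PROOF OF THEOREM 3

### A. Lead-lag filter

*Lower bound.* The bound is trivial in case (a) of Theorem 1, so let $H(g)=0$. On $\Gamma_g$ we have $y\ge a(u-v)$, and hence $|\Gamma_g'|\le\varepsilon/a$. Since $[l(-g),\theta_A]\subset[-\pi,0]$, it follows that $A\le g+\pi\varepsilon/a$.

Lemma 1(iv) and $S_g(\vartheta)>0$ give

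$$-A=Q_g(\theta_A)<Q_g(\vartheta)<(g-a)/b.$$

Therefore $(1+b)g>a-\pi b\varepsilon/a$, which yields the lower bound in (13).

*Upper bound.* Let $g>0$ and $h(g)\ge0$, and suppose that $\psi_0=(1+b)g-a$ is positive. Put $\psi=g-a-bQ_g$, so that $\psi\le S_g$.

By (15) and Lemma 1(iv), $\psi$ decreases on $[s(-g),r(g)]$ from a value at least $\psi_0$ to $a(g-1)\le0$. Where $0\le\psi\le\psi_0$, we have $Q_g\ge-g$, and so

$$-\psi\psi'\le bS_gQ_g'=b\varepsilon(v-Q_g)\le b\varepsilon(v+g).$$

Since $v+g\ge0$ on $[s(-g),r(g)]$ and $v$ is odd, integration gives

$$\tfrac12\psi_0^2\le b\varepsilon\Big(2g\,s(g)+\int_{s(g)}^{r(g)}(v+g)\,d\theta\Big)\le2\pi b\varepsilon.$$

Thus $(1+b)g\le a+2\sqrt{\pi b\varepsilon}$, and this is also true if $\psi_0\le0$. Letting $g\uparrow\gamma_1$ gives the upper bound in (13).

### B. Lag filter

Here $a=0$ and $\varepsilon=1/(K\tau_1)\to0$. Fix $c>0$ and take $g=c\varepsilon^{3/4}$ or $g=c\varepsilon$. Write $r=r(g)$, so that $l(-g)=-r$ and $r\to\pi$. Put $\theta_0=\max(\theta_g,-r)$. By (4),

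$$\tfrac12S_g(\theta)^2=\varepsilon\int_\theta^r(v-g+S_g)\,d\sigma,\qquad \theta_0\le\theta\le r. \tag{23}$$

Hence $\max S_g=O(\sqrt\varepsilon)$ and $S_g^2/(2\varepsilon)-U\to0$ uniformly on this interval.

Now $U>0$ on $(-\pi,\pi)$ and $\theta_0<s(g)\to0$. Also, either $\theta_0=-r$ or $S_g(\theta_0)=0$. It follows that $\theta_0\to-\pi$ and

$$\int_{\theta_0}^rS_g\,d\sigma=\sqrt\varepsilon\,(I+o(1)).$$

Since $\int_{\theta_0}^rv\,d\sigma\ge0$ and $g=o(\sqrt\varepsilon)$, equation (23) gives $S_g(\theta_0)>0$ for small $\varepsilon$. So $\theta_0=-r$ and $S_g(-r)^2=2\varepsilon^{3/2}(I+o(1))$. Consequently,

$$h(c\varepsilon^{3/4})=\varepsilon^{3/4}\big(\sqrt{2I}-2c+o(1)\big). \tag{24}$$

Next take $g=c\varepsilon$, and let $Z=-g-\Gamma_g$ be the value of $y$ on the outgoing separatrix. By (4),

$$\tfrac12Z(\theta)^2=-\varepsilon\int_{-r}^\theta(v+g+Z)\,d\sigma.$$

Thus $Z=O(\sqrt\varepsilon)$ and $Z^2/(2\varepsilon)-U\to0$ uniformly. In particular, $A=g+Z(\theta_A)\to0$ and $\theta_A\to0$. Subtracting this identity from (23) at $\theta_A$ gives

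$$\tfrac12(S_g^2-Z^2)(\theta_A)=\varepsilon\Big(2g\theta_A+\int_{-r}^{\theta_A}Z\,d\sigma+\int_{\theta_A}^rS_g\,d\sigma\Big)=\varepsilon^{3/2}(I+o(1)).$$

At $\theta_A$ we have $\tfrac12(S_g+Z)\sim\sqrt{2\varepsilon U(0)}$ and $H(g)=S_g-Z-2g$. Therefore

$$H(c\varepsilon)=\varepsilon\Big(\frac{I}{\sqrt{2U(0)}}-2c+o(1)\Big). \tag{25}$$

Since $c>0$ is arbitrary, (24), (25) and the sign properties in Theorem 1 give

$$g_1\sim\sqrt{I/2}\,\varepsilon^{3/4},\qquad g_\infty\sim\frac{\varepsilon I}{\sqrt{8U(0)}}.$$

Multiplying by $K$ gives (14). ∎
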